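# Globally Convergent Dynamic Programming for Nonlinear Dynamic Games with a Nondegenerate Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for general nonlinear dynamic games are guaranteed to work only when started near an equilibrium. This paper removes that requirement for deterministic, unconstrained, finite-horizon games with Lipschitz second derivatives and known derivative bounds. No convexity, monotonicity or potential structure is assumed. Suppose that some open-loop local Nash equilibrium has states, inputs and costates within a given bound, and satisfies stagewise Jacobian and curvature conditions with a given margin $\sigma$. Then the method converges quadratically to a strict local equilibrium from every initial guess. For fixed stage dimensions and bounds, its cost is linear in the horizon and polynomial in $1/\sigma$. It consists of a Bellman recursion over trajectories and Riccati-type certificates, followed by stagewise Newton steps. When sensitivities decay at a fixed rate, the recursion uses an optimal number of derivative evaluations, up to a constant factor. Under the Exponential Time Hypothesis, the exponent in its running time has optimal order in the stage dimension.

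## I. INTRODUCTION

In a dynamic game, several players steer one system, each according to its own cost. Unlike an optimal control problem, a game has no common objective that a solver can decrease. It may have exponentially many stationary points, few of which are equilibria. Finding a starting point for a fast local method can therefore be the hardest part of the computation.

Di and Lamperski [1] extended differential dynamic programming (DDP) to such games. Their main theorem asserts local quadratic convergence to a strict open-loop equilibrium at which the Jacobian of the necessary conditions is invertible. That statement fails for their recursion, as Section V-A shows, so any improvement must change the algorithm. The local conclusion does hold for Newton's method.

This paper replaces local convergence by global convergence, for games with Lipschitz second derivatives and known derivative bounds.

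- **Theorem 1** assumes that one bounded equilibrium is nondegenerate with a given margin, including in each player's curvature. It gives quadratic convergence to a strict local equilibrium from every initial guess. For fixed stage dimensions, bounds and margins, the iteration count is independent of the horizon and the total cost is linear in it. Nothing is assumed about the other stationary points.
- **Corollary 1** assumes only that a local equilibrium with invertible Jacobian exists. It gives global, eventually quadratic convergence to a local equilibrium, without a bound on the initial phase.
- **Theorem 2** gives lower bounds. One matches the evaluation count of the search when sensitivities decay at a fixed rate. Another matches the order of its running-time exponent under the Exponential Time Hypothesis (ETH).

The cost grows exponentially with the stage dimension. The contribution is a complexity guarantee, and no practical speed is claimed.

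### A. Related Work

Stagewise Newton methods come from optimal control [4]. The claim of [1] is repeated in [2], while the journal version [3] distinguishes Newton's method, for open-loop equilibria, from DDP, for approximate feedback equilibria. Newton solvers for constrained games include [5] and the recent method of Zhang and Tsiotras [6]. The latter converges quadratically from nearby points, verifies second-order conditions at the end, and repels weakly coupled saddles. Its guarantees are local. The methods of [7], [8] approximate feedback equilibria, which are a different solution concept [9]. Global guarantees are classical under assumptions such as monotonicity [10].

The closest precedent for the search is the algorithm of Kearns, Littman and Singh [11], which discretizes a game on a tree and applies dynamic programming. See also [12] for polynomial problems of bounded treewidth. The polynomial-time guarantees in those works concern approximate satisfaction of the conditions, which need not imply closeness to a solution [13]. Grid searches with Newton certificates do locate true zeros [14], but their cost is exponential in the total number of variables, and so in the horizon.

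Several tools below are borrowed. The certificates are dissipation inequalities [15], or equivalently decompositions of banded semidefinite matrices [16]. The exponential weights follow Combes and Thomas [17], with related decay estimates in [18], [19]. Lemma 5 is a Newton–Kantorovich form of shadowing [20]. The lower bounds use hidden bumps [21] and digit packing [22].

The new step is to put bounded, discretized certificates of invertibility and curvature into the state of the Bellman recursion. The recursion then searches only among trajectories that lead to true equilibria. To my knowledge, the resulting global guarantee and the accompanying lower bounds are new.

### B. Paper Outline

Section II sets up the game and defines the margin. Section III gives the algorithm, and Section IV proves its convergence. Section V contains the counterexample and the lower bounds, and Section VI concludes. Three lemmas are proved in the appendix.

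## II. THE NONLINEAR DYNAMIC GAME PROBLEM

There are $N$ players and stages $k=0,\dots,T$, with $T\ge1$. The state is $x_k\in\mathbb R^{n_x}$. Player $n$ applies $u_{n,k}\in\mathbb R^{n_{u_n}}$, and these inputs together form $u_{:,k}\in\mathbb R^{n_u}$. All dimensions are positive. Write $z_k=(x_k,u_{:,k})$.

**Problem 1 (Nonlinear dynamic game).** *Player $n$ selects the sequence $u_{n,:}$ to minimize*
$$J_n(u)=\sum_{k=0}^T c_{n,k}(z_k),\qquad\text{where } x_{k+1}=f_k(z_k),\quad x_0=x^{\rm init}.$$

The map $f_T$ affects no cost, so we set $f_T=0$. An input $u^\star$ is a *local equilibrium* if each $u^\star_{n,:}$ locally minimizes $J_n$ with the other sequences fixed. It is *strict* if all these minima are strict. The stacked gradients $\mathcal J(u)=(\nabla_{u_{n,:}}J_n)_{n=1}^N$ vanish at every local equilibrium.

Introduce costates $\omega_{n,k}\in\mathbb R^{n_x}$, and put
$$w_k=(z_k,\omega_{1,k},\dots,\omega_{N,k}),\qquad H_{n,k}(w_k)=c_{n,k}(z_k)+\omega_{n,k}^\top f_k(z_k).$$
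The dimensions of $z_k$ and $w_k$ are
$$m=n_x+n_u,\qquad d=m+Nn_x.$$

**Problem 2 (Stagewise necessary conditions).** *Find $w=(w_0,\dots,w_T)$ with $F(w)=0$, where*
$$F_k(w)=\begin{bmatrix}x_k-f_{k-1}(z_{k-1})\\ \big(\nabla_{u_{n,k}}H_{n,k}(w_k)\big)_{n=1}^N\\ \big(\omega_{n,k}-\nabla_{x_{k+1}}H_{n,k+1}(w_{k+1})\big)_{n=1}^N\end{bmatrix},\tag{1}$$
*with the conventions $f_{-1}=x^{\rm init}$ and $H_{n,T+1}=0$.*

We call these the state, input and costate rows. Given $u$, the state and costate rows determine a unique $w=W(u)$, at which the input rows are the entries of $\mathcal J(u)$.

Unmarked norms are Euclidean or spectral, and $\|w\|_\infty=\max_k\|w_k\|$.

**Assumption 1.** Numbers $R,L\ge1$ are given. On $\|z\|\le R+1$, all $f_k$ and $c_{n,k}$ are twice continuously differentiable, their first and second derivatives have norm at most $L$, and their second derivatives are $L$-Lipschitz.

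Constants in $O(\cdot)$ depend only on $N,n_x,n_u,L,R$. An *evaluation* returns the values and first two derivatives of $f_k,c_{1,k},\dots,c_{N,k}$ at one point, for one stage $k$. Arithmetic is exact.

Nondegeneracy is measured with the following matrices.

- $A(w)$ is the Jacobian of $F$. It is block tridiagonal.
- $A^\pm(w)=D^{\pm1}A(w)D^{\mp1}$, where $D=\operatorname{diag}(\rho^kI)_{k=0}^T$, $\rho=1+\theta$ and $0<\theta\le1$.
- $G_n(w)$ is the Jacobian of the state rows with respect to $(x,u_{n,:})$.
- $M_n(w)$ is block diagonal. Its block $M_{n,k}$ is the Hessian of $H_{n,k}$ with respect to $(x_k,u_{n,k})$.

**Definition 1.** A collection $(A^\pm,G_n,M_n)$ has *margin* $\sigma>0$ if, for both signs, all players, and all $v,\xi$,
$$\|A^\pm v\|\ge\sigma\|v\|,\tag{2}$$
$$\xi^\top M_n\xi+\sigma^{-1}\|G_n\xi\|^2\ge\sigma\|\xi\|^2.\tag{3}$$
A zero of $F$ whose matrices have margin $\sigma$ is a *$(\sigma,\theta)$-regular equilibrium*.

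The parameter $\theta$ is a decay rate for sensitivities, since (2) bounds block $(k,j)$ of $A^{-1}$ by $\sigma^{-1}\rho^{-|k-j|}$. It imposes no extra restriction. Indeed $\|A^\pm-A\|=O(\theta)$, so $\|A^{-1}\|\le1/(2\sigma)$ implies (2) when $\theta$ is a small constant multiple of $\sigma$.

The next lemma, proved in Appendix A, relates Definition 1 to the usual conditions. Let $E$ be the Jacobian of the state rows with respect to $x$. It is unit triangular, and so invertible.

**Lemma 1.** *Let $\mathcal J(u^\star)=0$ and $w^\star=W(u^\star)$.*

*(a) If $w^\star$ is $(\sigma,\theta)$-regular, then $u^\star$ is a strict local equilibrium. Condition (2) alone implies that $\partial\mathcal J(u^\star)/\partial u$ is invertible.*

*(b) Suppose that $\|w^\star\|_\infty\le R$, $\|E^{-1}\|\le\mu$ and $\|(\partial\mathcal J(u^\star)/\partial u)^{-1}\|\le\kappa$, where $\mu,\kappa\ge1$. Then (2) holds for all $\sigma,\theta\le\alpha/(\mu^4\kappa)$. If also $\nabla^2_{u_{n,:}}J_n(u^\star)\succeq\kappa^{-1}I$ for every $n$, then so does (3). Here $\alpha>0$ depends only on $N,n_x,n_u,L,R$.*

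## III. DYNAMIC PROGRAMMING ALGORITHM

### A. Algorithm Overview

Each $F_k$ involves only three consecutive stages, so a Bellman recursion on a grid can find a trajectory with small residual. Such a trajectory may be near a saddle, or far from every zero of $F$. There may also be exponentially many of them, which rules out testing them one at a time.

We therefore impose (2) and (3) during the search. Each condition says that a sum of stagewise quadratic forms is nonnegative. This can be certified by passing one small matrix from each stage to the next.

**Algorithm 1.** The inputs are $R,L$, numbers $\sigma,\theta\in(0,1]$, and an arbitrary guess $\bar w$, for example $W(\bar u)$.

1. **Models.** Evaluate each stage on a fixed grid.
2. **Backward search.** Compute the recursion (8). If its value is infinite, report failure.
3. **Forward search.** Follow the minimizers in (8) to obtain $w^0$.
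4. **Refinement.** For $i=0,1,\dots$, compute $\delta$ at $w^i$ from (9), and set $w^{i+1}=w^i+\delta$.

As in multiple shooting, the iterates need satisfy the dynamics only in the limit.

### B. Implementation Details

An *$h$-net* of a set is a finite set within distance $h$ of each of its points. We use rational lattice nets, and take nets of Euclidean balls to lie inside those balls. Variables with index $-1$ or $T+1$ are absent.

**Models.** Evaluate every stage on an $h$-net of $\{\|z\|\le R\}$. At any point of this ball, approximate the data and their derivatives using the quadratic Taylor polynomials at the nearest sample. Substituting these approximations defines $\hat F,\hat A^\pm,\hat G_n,\hat M_n$. Set
$$\begin{aligned}q_k^\pm(v)&=\|(\hat A^\pm v)_k\|^2-\tfrac{\sigma^2}{16}\|v_k\|^2,\\ q_k^n(v)&=\sigma v_k^\top\hat M_{n,k}v_k+4\|(\hat G_nv)_k\|^2-\tfrac{\sigma^2}{4}\|v_k\|^2.\end{aligned}\tag{4}$$
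The blocks $v_k$ have dimension $d$ in the first line and $n_x+n_{u_n}$ in the second. Each form involves only $v_{k-1},v_k,v_{k+1}$, and its coefficients depend only on $w_{k-1},w_k,w_{k+1}$. The model matrices have margin $\sigma/4$ exactly when $\sum_kq_k^a\ge0$ for every $a\in\{+,-,1,\dots,N\}$.

Fix $\Lambda\ge1$, depending only on $N,n_x,n_u,L,R$, such that the following hold for all $h,\sigma,\theta\in(0,1]$.

- **(B1)** On $\|w\|_\infty\le R+1$, the maps $F$, $A^\pm$, $G_n$, $M_n$ and $A$ are $\Lambda$-Lipschitz with respect to $\|\cdot\|_\infty$. Here $F$ is measured in $\|\cdot\|_\infty$, the matrices $A^\pm,G_n,M_n$ in spectral norm, and $A$ in the operator norm induced by
$$\|v\|_\theta=\max_{0\le j\le T}\Big(\sum_k\rho^{-2|k-j|}\|v_k\|^2\Big)^{1/2}.$$
- **(B2)** On $\|w\|_\infty\le R$, we have $\|\hat F-F\|_\infty\le\Lambda h^2$, and each model matrix is within $\Lambda h$ of the true one.
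- **(B3)** On $\|w\|_\infty\le R$, each form in (4) has norm at most $\Lambda$.

Such a constant follows from Taylor's theorem applied to each block. It is independent of $T$ because a block tridiagonal matrix with blocks of norm at most $b$ has spectral norm at most $3b$ and $\theta$-operator norm at most $5b$. Summing a geometric series also gives
$$\|v\|_\infty\le\|v\|_\theta\le\sqrt{2/\theta}\,\|v\|_\infty.\tag{5}$$
Choose a rational $h$ with
$$\frac{\sigma\theta^{1/4}}{400\Lambda}\le h\le\frac{\sigma\theta^{1/4}}{200\Lambda}.\tag{6}$$

**Search.** Let each $w_k$ range over an $h^2$-net of the ball of radius $R$ in $\mathbb R^d$. For $1\le k\le T$ and each $a$, let $P_k^a$ range over a $(\sigma^2/48)$-net of the quadratic forms in $(v_{k-1},v_k)$ of norm at most $4\Lambda$. Put $P_0^a=P_{T+1}^a=0$ and $P_k=(P_k^a)_a$. The test at stage $k$ is
$$\|\hat F_k(w)\|\le2\Lambda h^2,\qquad q_k^a+P_{k+1}^a-P_k^a\succeq0\quad\text{for all }a.\tag{7}$$
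A grid trajectory is *admissible* if some choice of the $P_k$ passes every test.

The following lemma shows that these finite sets of certificates suffice at every horizon. It needs no stability or controllability assumption. The proof is in Appendix B.

**Lemma 2.** *The model matrices of an admissible trajectory have margin $\sigma/4$. Conversely, a grid trajectory is admissible if $\|\hat F\|_\infty\le2\Lambda h^2$ and its model matrices have margin $\sigma/2$.*

Starting from $U_{T+1}=0$, compute
$$U_k(w_{k-1},w_k,P_k)=\max\Big\{\|w_k-\bar w_k\|^2,\ \min U_{k+1}(w_k,w_{k+1},P_{k+1})\Big\}.\tag{8}$$
The minimum is over the pairs $(w_{k+1},P_{k+1})$ that satisfy (7), and is infinite if there are none. The value of the recursion is $\min_{w_0}U_0$. It is finite exactly when an admissible trajectory exists. In that case the forward search returns an admissible $w^0$ nearest to $\bar w$ in $\|\cdot\|_\infty$.

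**Refinement.** When $A$ is invertible, the Newton step $\delta=-A^{-1}F$ minimizes $\|F+A\delta\|^2$. Starting from $S_{T+1}=0$, compute the quadratic value functions
$$S_k(\delta_{k-1},\delta_k)=\min_{\delta_{k+1}}\Big\{\|F_k+(A\delta)_k\|^2+S_{k+1}(\delta_k,\delta_{k+1})\Big\}.\tag{9}$$
Since $A^\top A\succ0$, every minimizer is unique and is an affine function of $(\delta_{k-1},\delta_k)$. The forward pass minimizes $S_0$ and then applies these affine policies.

**Lemma 3.** *Steps 1–3 use $O(T\sigma^{-m}\theta^{-m/4})$ evaluations and $O(T\sigma^{-30d^2}\theta^{-2d})$ arithmetic operations. Each refinement step uses $O(T)$ of each.*

*Proof.* Each stage has $O(h^{-m})$ samples and $O(h^{-6d})$ triples of grid points. Because $\sum_n(n_x+n_{u_n})\le d$, the tuple $P_k$ has at most $3d(2d+1)$ independent entries. Each entry takes $O(\sigma^{-2})$ values. Thus a stage requires
$$O\big(h^{-6d}\sigma^{-12d(2d+1)}\big)=O\big(\sigma^{-24d^2-18d}\theta^{-3d/2}\big)$$
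tests of fixed size. The stated bound follows from $d\ge3$. Each stage of (9) needs one evaluation and operations on matrices of order $O(d)$. ∎

## IV. CONVERGENCE

**Theorem 1.** *Let Assumption 1 hold and let $\sigma,\theta\in(0,1]$. For every horizon $T$ and every initial guess $\bar w$, Algorithm 1 has the following properties.*

*(a) If there is a $(\sigma,\theta)$-regular equilibrium $w^\star$ with $\|w^\star\|_\infty\le R$, the search succeeds.*

*(b) Whenever the search succeeds, the iterates converge to a $(\sigma/16,\theta)$-regular equilibrium $w^\infty$. In particular, the limiting inputs form a strict local Nash equilibrium. For all $i\ge0$,*
$$\|w^{i+1}-w^\infty\|_\theta\le\frac{12\Lambda}{\sigma}\|w^i-w^\infty\|_\theta^2,\qquad\|w^i-w^\infty\|_\infty\le\sigma2^{-2^i}.\tag{10}$$

*(c) Every $w^\star$ as in (a) satisfies*
$$\|w^\infty-\bar w\|_\infty\le\|w^\star-\bar w\|_\infty+\frac{\sigma}{50\Lambda}.$$
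*If $\|\bar w-w^\star\|_\infty\le\sigma/(3\Lambda)$, then $w^\infty=w^\star$.*

*(d) When the search succeeds, reaching accuracy $\epsilon\le1/4$ in $\|\cdot\|_\infty$ takes*
$$O\big(T[\sigma^{-m}\theta^{-m/4}+\log\log(1/\epsilon)]\big)\ \text{ evaluations}$$
*and $O\big(T[\sigma^{-30d^2}\theta^{-2d}+\log\log(1/\epsilon)]\big)$ arithmetic operations.*

Part (c) includes local convergence to each prescribed regular equilibrium, with a radius that depends on $T$ only through $\sigma$.

A strict equilibrium as in [1] can have a singular player Hessian, in which case (3) fails. The next result covers that case, and needs no margin as input.

**Corollary 1.** *Suppose that a bound $L$ as in Assumption 1 is available for every $R$. If the game has a local equilibrium at which $\partial\mathcal J/\partial u$ is invertible, then the restarted method of Subsection D converges to such an equilibrium, with no initial guess. It restarts finitely often and thereafter converges quadratically.*

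Subsection A gives Newton estimates that are uniform in the horizon. Subsection B shows that admissible trajectories and regular equilibria are close to one another. Subsections C and D complete the proofs.

### A. The Newton Step on Long Horizons

**Lemma 4.** *If a collection has margin $\tau$ and each matrix changes by at most $\tau/4$ in norm, the new collection has margin $\tau/2$.*

*Proof.* Condition (2) follows from the triangle inequality. Mark the new matrices with primes, and let $\|\xi\|=1$. Then $\|G_n\xi\|^2\le2\|G_n'\xi\|^2+\tau^2/8$, so
$$\xi^\top M_n'\xi+\frac2\tau\|G_n'\xi\|^2\ge\tau-\frac\tau4-\frac\tau8\ge\frac\tau2.\qquad∎$$

**Lemma 5.** *Suppose that $\|w^0\|_\infty\le R$, the true matrices at $w^0$ have margin $\tau\le1$, and $\|F(w^0)\|_\theta\le\tau^2/(64\Lambda)$. Then Newton's method converges to a $(\tau/2,\theta)$-regular equilibrium $w^\infty$, and*
$$\|w^i-w^\infty\|_\theta\le\frac{\tau}{10\Lambda}2^{1-2^i},\qquad\|w^{i+1}-w^\infty\|_\theta\le\frac{3\Lambda}{2\tau}\|w^i-w^\infty\|_\theta^2.$$

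The proof is in Appendix C.

### B. Closeness Lemmas

**Lemma 6.** *From any admissible $w^0$, Newton's method converges to a $(\sigma/16,\theta)$-regular equilibrium $w^\infty$. The bounds (10) hold, and $\|w^\infty-w^0\|_\infty\le\sigma/(80\Lambda)$.*

*Proof.* By Lemma 2, the model matrices have margin $\sigma/4$. The true matrices differ from them by at most $\Lambda h\le\sigma/16$, so they have margin $\tau=\sigma/8$ by Lemma 4. From (B2) and (5)–(7),
$$\|F(w^0)\|_\theta\le\sqrt{2/\theta}\;3\Lambda h^2\le\frac{3\sqrt2\,\sigma^2}{40000\Lambda}\le\frac{\tau^2}{64\Lambda}.$$
Now apply Lemma 5. ∎

**Lemma 7.** *Let $w^\star$ be $(\sigma,\theta)$-regular with $\|w^\star\|_\infty\le R$. Then some admissible $\tilde w$ satisfies $\|\tilde w-w^\star\|_\infty\le\sigma/(200\Lambda)$. Moreover, $w^\star$ is the only zero of $F$ in $\|w-w^\star\|_\infty\le\sigma/\Lambda$.*

*Proof.* Round each block of $w^\star$ to the grid. This gives $\tilde w$ within $h^2\le\sigma/(200\Lambda)$ of $w^\star$. By (B1) and (B2), $\|\hat F(\tilde w)\|_\infty\le2\Lambda h^2$. The model matrices at $\tilde w$ are within $\Lambda(h+h^2)\le\sigma/4$ of the true matrices at $w^\star$. Lemmas 4 and 2 show that $\tilde w$ is admissible.

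Let $w$ be a zero in the stated ball. Then $\bar A(w-w^\star)=0$, where $\bar A$ is the average of $A$ over the segment from $w^\star$ to $w$. By (B1), $D\bar AD^{-1}$ is within $\sigma/2$ of $A^+(w^\star)$. It is therefore invertible, and $w=w^\star$. ∎

### C. Proof of Theorem 1

Lemma 7 gives (a), and Lemma 6 gives (b). Since $w^0$ is a nearest admissible trajectory,
$$\|w^\infty-\bar w\|_\infty\le\frac{\sigma}{80\Lambda}+\|\tilde w-\bar w\|_\infty\le\frac{\sigma}{50\Lambda}+\|w^\star-\bar w\|_\infty.$$
If $\|\bar w-w^\star\|_\infty\le\sigma/(3\Lambda)$, this implies $\|w^\infty-w^\star\|_\infty<\sigma/\Lambda$. Lemma 7 then gives $w^\infty=w^\star$, which proves (c). Part (d) follows from (10) and Lemma 3. ∎

**Remark 1.** The search can also select among equilibria. Replace the maximum in (8) by a sum, and the squared distance by any 1-Lipschitz stage criterion $g_k(w_k)$. The same argument gives $\sum_kg_k(w_k^\infty)\le\sum_kg_k(w_k^\star)+(T+1)\sigma/(50\Lambda)$ for every $w^\star$ in (a).

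### D. Proof of Corollary 1

Drop (3) and the forms $q_k^n$. The proofs of Lemmas 2 and 4–7 treat (2) independently of (3), so those lemmas remain valid for zeros of $F$ that satisfy (2) alone.

For $j=0,1,\dots$, set $R=1/\sigma=1/\theta=2^j$ and list the finitely many admissible trajectories at level $j$. Fix perturbations $v_0,v_1,\dots$ of norm at most one, where $v_i$ changes only the inputs of a player $n_i$. Choose them so that every tail of the sequence is dense in each player's unit ball.

The restarted method takes the listed trajectories in order and runs Newton's method from each. It abandons a run at level $j$ as soon as the inputs $u^i$ of its $i$th iterate satisfy
$$J_{n_i}(u^i+2^{-j}v_i)<J_{n_i}(u^i)-2^{-2^i}.\tag{11}$$

By Lemmas 6 and 1(a), a run that is never abandoned converges quadratically to a zero with invertible $\partial\mathcal J/\partial u$. By continuity and density, no unilateral deviation of norm at most $2^{-j}$ improves on the limit. The limit is therefore a local equilibrium.

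It remains to find one run that is never abandoned. Let $u^\star$ be the assumed equilibrium, and take $j$ so large that:

- $W(u^\star)$ satisfies (2) and $\|W(u^\star)\|_\infty\le2^j$, which is possible by Lemma 1(b) applied with one fixed radius;
- no unilateral deviation from $u^\star$ of norm at most $2^{-j}$ is profitable;
- every $J_n$ is $2^{j-1}$-Lipschitz with respect to $\|\cdot\|_\infty$ on $\|u-u^\star\|_\infty\le2$.

By Lemmas 6 and 7, some run at this level converges to $W(u^\star)$, with $\|u^i-u^\star\|_\infty\le2^{-j}2^{-2^i}$. For that run (11) never holds. Only finitely many runs precede it. ∎

## V. EXAMPLES

### A. A Counterexample for the Original Recursion

Take two players with scalar inputs, $T=1$, $x_0=0$ and $x_1=x_0+u_{1,0}$. Let
$$c_{n,0}=\tfrac12u_{n,0}^2,\qquad c_{1,1}=\tfrac12u_{1,1}^2+u_{2,1},\qquad c_{2,1}=\tfrac12(u_{2,1}-x_1)^2.$$
Then $\mathcal J(u)=(u_{1,0},u_{1,1},u_{2,0},u_{2,1}-u_{1,0})$. Its Jacobian is invertible, and its only zero $u^\star=0$ is a strict equilibrium.

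All quadratic approximations in the recursion of [1] are exact for this game. The last stage gives $u_{1,1}=0$ and $u_{2,1}=x_1$, so player 1 has value function $x_1$. At stage 0, that player minimizes $\frac12u_{1,0}^2+u_{1,0}$. Every iteration therefore returns $u_{1,0}=u_{2,1}=-1$, even when started at $u^\star$. This is the feedback equilibrium.

The proof in [1] assumes that $\partial J_n/\partial u_{:,k}$ is small near $u^\star$. That holds only for player $n$'s own inputs. Here $\partial J_1/\partial u_{2,1}=1$.

### B. Hard Games

**Theorem 2.**

*(a) Fix the number of players and the dimensions, and let $R=1$. There are $L,\alpha,\sigma_0>0$ such that the following holds for all $T\ge n_x$, $\sigma\le\sigma_0$ and $\theta\le1$. Suppose that, on every game satisfying Assumption 1 and the hypothesis of Theorem 1(a), a randomized algorithm returns with probability at least $1/2$ a point within $\sigma$ of a zero of $F$ in $\|\cdot\|_\infty$. Then it needs at least $\alpha T\sigma^{-m}$ evaluations in the worst case.*

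*(b) Assume ETH. There is an absolute $\alpha>0$ with the following property. Fix $n_x$, and consider three-player games with $n_u=2n_x+1$, rational polynomial data of degree at most four, $R=1$, and a suitable $L$ depending only on $n_x$. No deterministic algorithm distinguishes those with a $(\sigma,\sigma)$-regular equilibrium in $\|w\|_\infty\le R$ from those with no local equilibrium in time $\sigma^{-\alpha d^2}$ times a polynomial in the input length.*

*(c) For fixed $L,R$ and every $T=4\ell+4$, there is a family of two-player games with scalar state and inputs that satisfy Assumption 1 and have the following properties. Each has a strict equilibrium in $\|w\|_\infty\le R$ at which $\partial\mathcal J/\partial u$ is diagonal with entries 1 and 2. Locating the inputs of any local equilibrium to within $1/4$, with probability at least $1/2$, requires $2^{\Omega(T)}$ evaluations.*

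For fixed $\theta$, part (a) and Theorem 1 show that the evaluation complexity of reaching accuracy $\sigma$ is $\Theta(T\sigma^{-m})$. On the games in (b), the tests (7) involve rationals of polynomial length, so the search solves that problem with exponent $O(d^2)$. Part (c) shows that the conditioning of $\partial\mathcal J/\partial u$ alone cannot replace the margin.

*Proof.* We first record a counting bound. Suppose that $t$ points are hidden independently and uniformly in a finite set $Y$. A query asks whether a specified hidden point equals a specified element of $Y$. Identifying all $t$ points with probability at least $1/2$ using $\nu$ queries requires
$$\nu\ge t\big(|Y|/(2e)-1\big).\tag{12}$$
To see this, fix random bits for which at least half of the instances are solved. Append the $t$ final answers as queries, and omit repeated queries. A successful run has exactly $t$ positive replies, and their positions determine the run and the instance. Hence $|Y|^t/2\le\binom{\nu+t}{t}\le(e(\nu+t)/t)^t$, which gives (12).

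*(a)* Superscripts denote coordinates in this part. Fix a smooth $\psi$ on $\mathbb R^m$, supported in the open unit ball and equal to $-\zeta^1+\frac12\|\zeta\|^2$ near $\zeta=0$. For $0<r\le1$, define
$$\phi_y(z)=r^2z^1+r^3\psi\big((z-y)/r\big),$$
where $r^2$ and $r^3$ are powers. The first three derivatives are bounded independently of $r$ and $y$. Every critical point is within $r$ of $y$, and $y$ is a critical point with Hessian $rI$. Let $Y$ be a $5r$-separated subset of the unit ball with $|Y|=\Omega(r^{-m})$.

Give all players the same costs, and let $x_0=0$. Divide the horizon into $t=\lfloor(T+1)/(n_x+1)\rfloor$ segments of length $n_x+1$. Within a segment:

- the first stage has dynamics $u^1e_1$, and stage $i=2,\dots,n_x$ has dynamics $x+u^1e_i$;
- these $n_x$ stages have cost $\frac12\sum_{j\ge2}(u^j)^2$;
- the last stage has dynamics $0$ and cost $\phi_y(z)$, with a hidden $y\in Y$.

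Leftover stages have dynamics $0$ and cost $\frac12\|u\|^2$.

The coordinates of the last $z$ in a segment are distinct free inputs. Thus every zero of $F$ has this $z$ within $r$ of $y$. Taking $z=y$ in every segment, with all other inputs zero, gives an equilibrium with zero costates and $\|w\|_\infty\le1$.

Lemma 1(b) applies with $\mu=n_x+1$ and $\kappa=1/r$. Furthermore, $A$ is block diagonal over the segments. Changing $\theta$ therefore conjugates $A^\pm$ by a diagonal matrix with condition number at most $2^{n_x}$. So the equilibrium is $(\sigma,\theta)$-regular for all $\theta\le1$ if $r=C\sigma$, for a suitable constant $C\ge1$.

The result of an evaluation is determined by one query of the kind above. An output within $\sigma\le r$ of a zero identifies every hidden point. The claim follows from (12).

*(b)* Consider the following problem: given $p$ triples drawn from binary variables $b_1,\dots,b_T$, with $T\le3p$, decide whether some assignment makes every triple sum to one. By the sparsification lemma [23] and the linear-size reduction from 3-SAT [24], ETH gives a $\delta>0$ such that this cannot be decided in time $O(2^{\delta p})$.

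Let $t=n_x(n_x+1)/2$ and $B=4^{\lceil p/t\rceil}$. Distribute the triples evenly among the $t$ upper-triangular positions of a symmetric matrix. At each position, number its triples $j=0,1,\dots$. Triple $j$ contributes $4^j$ at that position to a matrix $Q_0$, and also to $Q_k$ for each of its variables $b_k$. All entries are at most $B$. No base-four carries occur, so a binary assignment is a solution exactly when
$$Z(b):=\sum_{k=1}^Tb_kQ_k-Q_0=0.$$

Players 1 and 2 have inputs in $\mathbb R^{n_x}$, and player 3 chooses scalars $b_k$. Let $x_0=0$, $x_1=u_{1,0}+u_{2,0}$, and $x_{k+1}=x_k$ for $1\le k<T$. The costs are
$$c_{3,k}=b_k^2(1-b_k)^2,\qquad c_{n,k}=\frac{\|u_{n,k}\|^2}{4B}+\frac{(-1)^n}{2B}x_k^\top\Big(b_kQ_k-\frac{Q_0}{T}\Big)x_k\quad(n=1,2),$$
with the last term omitted at $k=0$. The derivative bounds depend only on $n_x$.

At a local equilibrium, $b$ is binary. The second-order conditions of players 1 and 2 give $\frac12I\pm Z(b)\succeq0$. Since $Z(b)$ has integer entries, it vanishes.

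Conversely, a solution $b$, together with $b_0=0$ and $u_{1,:}=u_{2,:}=0$, gives an equilibrium with zero states and costates. There $\partial\mathcal J/\partial u$ is diagonal with entries $1/(2B)$ and $2$, and $\|E^{-1}\|\le T+1$. By Lemma 1(b), this equilibrium is $(\sigma,\sigma)$-regular with $1/\sigma=O(T^4B)$.

An algorithm with exponent $\gamma$ would therefore decide the original problem in time $2^{2\gamma p/t}\operatorname{poly}(p)$. Hence $\gamma\ge\delta t/2\ge\delta d^2/196$, because $d=6n_x+1$. Take $\alpha=\delta/200$.

*(c)* Hide $y\in Y=2^{-\ell}\{0,\dots,2^\ell-1\}$, and put $r=2^{-\ell-1}$. Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. Fix a smooth $\chi$ equal to $0$ near $0$ and to $1$ near $1$. With $x_0=0$, let
$$f_k=\tfrac12(x_k+u_{1,k})\ \ (k<\ell),\qquad f_\ell=r^3\psi\big((x_\ell-y)/r\big),\qquad f_k=2x_k\ \ (\ell<k<T).$$
Player 1 pays $u_{1,k}^2(1-u_{1,k})^2$ at every stage. Player 2 pays $\frac12u_{2,k}^2$ for $k<T$, and
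$$c_{2,T}=\tfrac12\chi(x_T)u_{2,T}^2+(1-\chi(x_T))u_{2,T}.$$

At a local equilibrium, player 1's inputs are binary, so $x_\ell\in Y$. If $x_\ell\ne y$, then $x_T=0$ and player 2 has no stationary response. If $x_\ell=y$, then $x_T=1$, and $u_{2,:}=0$ gives a strict equilibrium with the stated Jacobian, zero costates and $\|w\|_\infty\le2$. Thus the first $\ell$ inputs of player 1 at any local equilibrium are the binary digits of $y$. The candidate bumps have disjoint supports, so (12) applies with $t=1$. ∎

## VI. CONCLUSION

For smooth dynamic games with known derivative bounds and fixed stage dimensions, one bounded, well-conditioned equilibrium is enough for global quadratic convergence at a cost linear in the horizon. The reason is that invertibility and curvature have bounded stagewise certificates, which a Bellman recursion can search together with the trajectory.

The factor $\theta^{-m/4}$ in the evaluation bound is not matched by Theorem 2. When $\theta$ is proportional to $\sigma$, the optimal exponent of $1/\sigma$ lies between $m$ and $5m/4$, and its exact value is left open. Inequality constraints and stochastic dynamics are also untreated.

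## APPENDIX: PROOFS OF LEMMAS

### A. Proof of Lemma 1

For any fixed costates, $J_n$ equals $\sum_kH_{n,k}-\sum_{k<T}\omega_{n,k}^\top x_{k+1}$ along feasible trajectories. At $W(u)$, the derivatives of this expression with respect to $x_1,\dots,x_T$ vanish. Differentiating once identifies the input rows with $\mathcal J(u)$. Differentiating twice gives
$$\delta u_{n,:}^\top\big(\nabla^2_{u_{n,:}}J_n\big)\delta u_{n,:}=\xi^\top M_n\xi\qquad\text{for }\xi=(\delta x,\delta u_{n,:})\in\ker G_n.\tag{13}$$

The Jacobian of the state and costate rows with respect to $(x,\omega)$ has the form
$$\mathcal E=\begin{bmatrix}E&0\\ *&E'\end{bmatrix}.$$
Here $E'$ consists of $N$ diagonal copies of $\operatorname{diag}(E_1^\top,I)$, where $E_1$ is $E$ with stage 0 deleted. Thus $\mathcal E$ is invertible. By the chain rule, its Schur complement in $A$ is $\partial\mathcal J/\partial u$, up to ordering.

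*(a)* Condition (2) makes $A$ invertible, and hence also its Schur complement. By (3) and (13), each player's Hessian is positive definite.

*(b)* Since $E$ is triangular, $E_1^{-1}$ is a submatrix of $E^{-1}$. Together with $\|A\|=O(1)$, this gives $\|\mathcal E^{-1}\|=O(\mu^2)$. Block inversion then gives $\|A^{-1}\|=O(\mu^4\kappa)$. Condition (2) follows from $\|A^\pm-A\|=O(\theta)$.

For (3), write $\xi=\xi'+\xi''$, where $\xi''$ has state part $E^{-1}G_n\xi$ and zero input part. Then
$$G_n\xi'=0,\qquad\|\xi''\|\le\mu\|G_n\xi\|,\qquad\|\xi'\|=O(\mu)\|\delta u_{n,:}\|.$$
By (13), $\xi'^\top M_n\xi'\ge a\|\xi'\|^2$ for some $0<a\le1$ with $1/a=O(\mu^2\kappa)$. Since $\|M_n\|=O(1)$, Young's inequality yields
$$\xi^\top M_n\xi\ge\frac a2\|\xi'\|^2-O(1/a)\|\xi''\|^2\ge\frac a4\|\xi\|^2-O(\mu^4\kappa)\|G_n\xi\|^2.$$
This proves (3) when $\alpha$ is small enough. ∎

### B. Proof of Lemma 2

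Summing the matrix inequalities in (7) over $k$ cancels the certificates and gives $\sum_kq_k^a\ge0$. This proves the first statement.

Now assume margin $\sigma/2$. Fix $a$, omit it from the notation, and put $\gamma=\sigma^2/8$. By (4), $\sum_kq_k(v)\ge\gamma\|v\|^2$. The forms
$$\tilde q_k=q_k-\frac\gamma3\big(\|v_{k-1}\|^2+\|v_k\|^2+\|v_{k+1}\|^2\big)$$
therefore have nonnegative sum. By (B3), each has norm at most $2\Lambda$. For $1\le k\le T$, define
$$V_k(v_{k-1},v_k)=\inf_{v_{k+1},\dots,v_T}\ \sum_{j\ge k}\tilde q_j.$$

Setting all later variables to zero leaves at most two terms. Hence $V_k\le4\Lambda\|(v_{k-1},v_k)\|^2$.

For a lower bound, set $v_j=0$ for $j\le k-2$, which does not affect the tail sum. Nonnegativity of the full sum gives
$$\sum_{j\ge k}\tilde q_j\ge-\tilde q_{k-2}(0,0,v_{k-1})-\tilde q_{k-1}(0,v_{k-1},v_k)\ge-4\Lambda\|(v_{k-1},v_k)\|^2,$$
where $\tilde q_{-1}=0$. A finite partial infimum of a quadratic form is again a quadratic form. So $V_k$ is a quadratic form of norm at most $4\Lambda$.

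Set $V_0=V_{T+1}=0$. Then $\tilde q_k+V_{k+1}-V_k\succeq0$ for every $k$. For $k\ge1$ this follows from the definition, and for $k=0$ it follows from nonnegativity of the full sum.

Finally, round each $V_k$, $1\le k\le T$, to a net point $P_k$ within $\gamma/6=\sigma^2/48$. The two rounding errors at a stage total at most $\gamma/3$, which is absorbed by $q_k-\tilde q_k$. Thus $q_k+P_{k+1}-P_k\succeq0$. ∎

### C. Proof of Lemma 5

We first show that (2) with margin $s$ implies
$$\|A^{-1}b\|_\theta\le\frac{\sqrt2}{s}\|b\|_\theta.\tag{14}$$
Fix $j$, and write $|v|_j^2=\sum_k\rho^{-2|k-j|}\|v_k\|^2$. Split $b=b'+b''$, with $b'$ supported on $k\le j$ and $b''$ on $k>j$. The two signs in (2) give
$$\begin{aligned}|A^{-1}b'|_j&\le\rho^{-j}\|DA^{-1}b'\|\le s^{-1}\rho^{-j}\|Db'\|=s^{-1}|b'|_j,\\ |A^{-1}b''|_j&\le\rho^{j}\|D^{-1}A^{-1}b''\|\le s^{-1}\rho^{j}\|D^{-1}b''\|=s^{-1}|b''|_j.\end{aligned}$$
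Since $|b'|_j^2+|b''|_j^2=|b|_j^2$, this proves (14).

Let $\mathcal B=\{w:\|w-w^0\|_\infty\le\tau/(4\Lambda)\}$. By (B1) and Lemma 4, the matrices have margin $\tau/2$ throughout $\mathcal B$. By (14), the $\theta$-operator norm of $A^{-1}$ is at most $\beta=3/\tau$ there.

Put $e_i=\|F(w^i)\|_\theta$. If $w^i\in\mathcal B$, the Newton step has $\theta$-norm at most $\beta e_i$. If also $w^{i+1}\in\mathcal B$, the integral form of Taylor's remainder gives
$$e_{i+1}\le\tfrac12\Lambda\beta^2e_i^2.$$
By hypothesis, $\frac12\Lambda\beta^2e_0<\frac12$ and $2\beta e_0\le\tau/(10\Lambda)$. Induction now shows that the residual at least halves at each step and that the steps have total length at most $2\beta e_0$. In particular, all iterates remain in $\mathcal B$, and $e_i\le2^{1-2^i}e_0$.

The iterates therefore converge to a zero $w^\infty\in\mathcal B$, which has margin $\tau/2$. Summing the remaining steps gives $\|w^i-w^\infty\|_\theta\le2\beta e_i$, which is the first bound. For the second, apply the same remainder estimate to
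$$w^{i+1}-w^\infty=A(w^i)^{-1}\big[F(w^\infty)-F(w^i)-A(w^i)(w^\infty-w^i)\big].$$
This gives the constant $\beta\Lambda/2=3\Lambda/(2\tau)$. ∎
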